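# Global Convergence of a Dynamic Alternating Direction Method of Multipliers Without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence theorems for nonconvex Lagrangian methods assume bounded iterates, or impose conditions that force boundedness. With a nonlinear constraint $F(u)=Gv$ this excludes basic applications, in which $u$ must diverge while the output $F(u)$ stays bounded. We develop a convergence theory with no boundedness assumption on the iterates or on the proximal parameters. We add one scalar test to the dynamic linearized alternating direction method of Cohen, Hallak and Teboulle. For every semialgebraic problem that is bounded below and level bounded in $v$, we prove that the outputs converge and that the $v$-iterates and multipliers have finite length. The limit is a generalized critical point, and $u$ either converges or tends to infinity. Without the test, the outputs can oscillate forever, even for an open set of data. For generic definable data, however, they converge in mean. For generic semialgebraic data they also obey a Lipschitz error bound, however degenerate the problem is in $u$. The results for generic data also cover the proximal gradient method.

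**Keywords** Augmented Lagrangian methods · Unbounded iterates · Kurdyka–Łojasiewicz inequality · Asymptotic critical values · Error bounds

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05 · 14P10

## 1 Introduction

In many nonconvex models the decision variable $u$ only parametrizes the object of interest $F(u)$. Factors represent a tensor, and weights represent the predictions of a network. Lagrangian methods separate the two roles through a constraint $F(u)=Gv$.

Bolte, Sabach and Teboulle [4] gave a global analysis of such methods, based on the Kurdyka–Łojasiewicz (KL) methodology [1,3]. Cohen, Hallak and Teboulle [7] then designed a method with tractable steps, called DAM, which needs only locally Lipschitz derivatives in $u$. Both works prove that *bounded* sequences converge when the data are semialgebraic. The same restriction appears elsewhere in several forms. Boundedness is assumed in [16], derived from coercivity in [5], and derived from boundedness of the gradient flow in [19]. In [18] it is replaced by the existence of a cluster point.

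This restriction excludes real cases. A set of tensors of positive volume has no best approximation of a prescribed rank [11]. The training loss of a smooth network may have no minimizer [20]. In these problems every minimizing sequence diverges, so the theorems above say nothing about the runs that succeed. The relevant question is whether the outputs and the multipliers converge.

The closest results we know are in continuous time. Kranz et al. [20] show that the gradient flow of a definable training loss either converges or escapes to infinity, with the loss tending to an asymptotic critical value. They leave the discrete-time case open. Do, Jentzen and Kuckuck [12] recently proved that a gradient trajectory of a definable $C^1$ function, bounded or not, enters each definable set finitely often. Hence bounded definable outputs converge along the flow. We are not aware of a general result of this kind for a discrete algorithm, and Theorem 6.2 below shows that its direct discrete analogue is false.

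We obtain three results.

1. If the $(v,y)$-update of DAM is skipped whenever a computable residual is too small, then $F(u^k)$, $v^k$ and $y^k$ converge for all semialgebraic data satisfying Assumption A (Theorem 4.1). No coercivity in $u$, growth bound on derivatives, or existence of a solution is needed.
2. For generic data, the outputs of DAM itself and of the proximal gradient method converge in a weighted mean, in every o-minimal structure. In the semialgebraic case they satisfy a Lipschitz error bound. On bounded runs their *errors* are therefore summable, whatever the KL exponent (Theorem 6.1).
3. Without the test, convergence of the whole sequence can fail for an open set of data (Theorem 6.2).

Several ingredients have earlier sources. The Lyapunov function and its parameters come from [7]. Weighting a gradient by $1+\|u\|$ goes back to Cerami [6]. It underlies the Sard theorems at infinity of [9,21] and the gradient inequality of [10], whose curve arguments we adapt. Conditional multiplier updates and relative error tests appear in [8,15], and monitoring appears in [4]. Generic regularity is proved in [14] by perturbing all variables, and in [17] for least squares over smooth varieties. We perturb only $v$, so symmetries and singularities in $u$ are retained.

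Section 2 presents the model and Sect. 3 the method. Section 4 proves global convergence, and Sect. 5 shows how to generate the proximal parameter. Section 6 treats the methods without the test, and Sect. 7 concludes.

**Notation.** We follow [22], and $\partial$ is the limiting subdifferential. *Definable* refers to a fixed o-minimal structure on the real field. A property is *generic* if it holds outside a definable set with empty interior; such a set is Lebesgue null. The symbols $C,\nu$ denote positive constants that may change between lines and may depend on the run, but not on $k$. Facts (T1)–(T4) are collected in Appendix A.

## 2 Problem Formulation and Generalized Critical Points

We study the model of [7],

$$\min_{u\in\mathbb R^n,\,v\in\mathbb R^m}\{\Phi(u,v):=f(u)+g(u)+h(v):\ F(u)=Gv\},\tag{M}$$

under the same blanket assumptions:

- $f:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and bounded below;
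- $g:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^q$ have locally Lipschitz derivatives;
- $h:\mathbb R^m\to\mathbb R$ has an $L_h$-Lipschitz gradient, with $L_h>0$;
- $\lambda:=\lambda_{\min}(GG^T)>0$.

In place of boundedness of the iterates we make an assumption on the data.

**Assumption A** (Level boundedness in $v$). The optimal value $\Phi_*$ of (M) is finite. For every $c$, the set $\{v:\exists u,\ F(u)=Gv,\ \Phi(u,v)\le c\}$ is bounded.

This holds for every $F$ when $f+g$ is bounded below and $h$ is coercive.

**Example 2.1** (Tensor approximation). Let $u=(a_i,b_i,c_i)_{i\le R}$ and $F(u)=\sum_i a_i\otimes b_i\otimes c_i$. Take $G=I$, $f=g=0$ and $h(v)=\frac12\|v-\bar v\|^2$. The data are polynomial and Assumption A holds, but the infimum need not be attained [11]. Sparsity constraints on the factors can be placed in $f$, and missing entries can be deleted from $F$.

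**Example 2.2** (Nonlinear regression). With the same $f,g,h,G$, let $F(u)$ be the vector of predictions of a network on a finite sample. With $C^1$ piecewise polynomial activations, $F$ is semialgebraic. With logistic or hyperbolic tangent activations, it is definable.

For $\omega=(u,v,y)$ and $\rho>0$ set

$$\mathcal L(\omega):=\Phi(u,v)+\langle y,F(u)-Gv\rangle,\qquad \mathcal L_\rho(\omega):=\mathcal L(\omega)+\tfrac\rho2\|F(u)-Gv\|^2 .$$

We measure criticality separately in $u$ and in $(v,y)$:

$$\begin{aligned}r(\omega)&:=\operatorname{dist}\big(0,\ \partial f(u)+\nabla g(u)+\nabla F(u)^Ty\big),\\ s(\omega)&:=\|\nabla h(v)-G^Ty\|+\|F(u)-Gv\|.\end{aligned}$$

We also write $t(\omega):=1+\|u\|$.

**Definition 2.1** (Generalized critical triple). We call $(v^*,y^*,c^*)$ a generalized critical triple if there are points $\omega_j=(u_j,v_j,y_j)$ with

$$(v_j,y_j,\mathcal L(\omega_j))\to(v^*,y^*,c^*),\qquad s(\omega_j)\to0,\qquad t(\omega_j)\,r(\omega_j)\to0 .$$

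Every critical point of $\mathcal L$ gives such a triple. The condition remains necessary for optimality when the infimum is not attained.

**Lemma 2.1** *(Optimality condition). Suppose that Assumption A holds. If $(u_j,v_j)$ is a feasible minimizing sequence and $v_j\to v^*$, then $(v^*,y^*,\Phi_*)$ is a generalized critical triple for some $y^*$.*

*Proof* Take $\varepsilon_j\downarrow0$ with $\Phi(u_j,v_j)\le\Phi_*+\varepsilon_j^2$. Apply Ekeland's principle on the feasible set with the norm $\|u\|/(1+\|u_j\|)+\|v\|$. It gives a point $(u_j',v_j')$ within distance $\varepsilon_j$, of no larger value, that minimizes $\Phi$ plus $\varepsilon_j$ times the distance to that point.

Since $G^T$ is injective, the multiplier rule [22, 8.15 and 10.10] applies. It yields $y_j$ such that $s\le\varepsilon_j$ and $r\le\varepsilon_j/(1+\|u_j\|)$ at $(u_j',v_j',y_j)$. Thus $tr\le\varepsilon_j(1+\varepsilon_j)$ there. Finally, $y_j$ converges because $G^Ty_j\to\nabla h(v^*)$. □

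## 3 A Monitored Dynamic Alternating Direction Method

Define

$$\varphi_k(u):=g(u)+\langle y^k,F(u)-Gv^k\rangle+\tfrac\rho2\|F(u)-Gv^k\|^2,\qquad W(t,r):=\min\{t^2r,\sqrt{tr}\}.$$

---

**Algorithm 1** Monitored DAM

**Input:** $u^0\in\operatorname{dom}f$, $v^0$, $y^0$, $\kappa\in[0,1)$ and $\eta>2+\sqrt5$. Set $\rho=4\eta L_h/\lambda$, $\theta=(\eta-1)L_h/2$ and $\tau_{-1}=\infty$.

**For** $k=0,1,2,\dots$

1. Generate $\sigma_{k+1}>0$ and
$$u^{k+1}\in\operatorname{argmin}_u\Big\{f(u)+\langle\nabla\varphi_k(u^k),u\rangle+\tfrac{\sigma_{k+1}}2\|u-u^k\|^2\Big\}.\tag{3.1}$$
2. Set $\hat y^k=y^k+\rho(F(u^{k+1})-Gv^k)$, $\hat\omega^k=(u^{k+1},v^k,\hat y^k)$ and
$$s_k=s(\hat\omega^k),\quad t_k=1+\|u^{k+1}\|,\quad r_k=\sigma_{k+1}\|u^{k+1}-u^k\|,\quad W_k=W(t_k,r_k).$$
Set $\tau_k=\min\{\tau_{k-1},\,s_k+W_k\}$, and stop if $\tau_k=0$.
3. If $k=0$ or $s_k\ge\kappa\tau_k$, *update*:
$$v^{k+1}=v^k+(\rho G^TG+\theta I)^{-1}\big(G^T\hat y^k-\nabla h(v^k)\big),\tag{3.2}$$
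$$y^{k+1}=y^k+\rho\big(F(u^{k+1})-Gv^{k+1}\big).\tag{3.3}$$
Otherwise *skip*: $(v^{k+1},y^{k+1})=(v^k,y^k)$.

---

**Remark 3.1** (On the test). For $\kappa=0$, Algorithm 1 is DAM. For $\kappa>0$, the pair $(v,y)$ moves only when its residual is at least a fixed fraction of the smallest total residual observed so far.

**Remark 3.2** (On the residuals). The term $\sqrt{tr}$ in $W$ ensures that $\tau_k\to0$ on divergent runs. The term $t^2r$ controls the length of the $u$-sequence. We measure criticality at $\hat y^k$ because $\nabla F(u^k)$ may be unbounded, so a small change in the multiplier can cause a large change in $r$.

If the method stops, then $\hat\omega^k$ is a critical point of $\mathcal L$. From now on we consider infinite runs, so $\tau_k>0$ for all $k$.

## 4 Convergence Analysis of Monitored DAM

### 4.1 Preliminaries

**Assumption B** (Proximal parameter). There is $\sigma_0>0$ such that, for all $k$, we have $\sigma_{k+1}\ge\sigma_0$ and

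$$\varphi_k(u^{k+1})-\varphi_k(u^k)-\langle\nabla\varphi_k(u^k),u^{k+1}-u^k\rangle\le\tfrac{\sigma_{k+1}}4\|u^{k+1}-u^k\|^2,\tag{4.1}$$

$$\|\nabla\varphi_k(u^{k+1})-\nabla\varphi_k(u^k)\|\le\sigma_{k+1}\|u^{k+1}-u^k\|.\tag{4.2}$$

Moreover, if $\{u^k\}$ is bounded, then so is $\{\sigma_k\}$.

Section 5 shows that backtracking always meets these requirements. Assumptions A and B are in force throughout the present section.

For $k\ge1$, let $d^k$ be the increment of $v$ in the most recent update before iteration $k$. By (3.2) and (3.3),

$$G^Ty^k=\nabla h(v^k-d^k)+\theta d^k .\tag{4.3}$$

It follows that

$$(\theta-L_h)\|d^k\|\le\|G^Ty^k-\nabla h(v^k)\|\le(\theta+L_h)\|d^k\|,\tag{4.4}$$

where $\theta>L_h$ because $\eta>3$. Define

$$\mathcal E_k:=\mathcal L_\rho(u^k,v^k,y^k)+\tfrac\theta2\|d^k\|^2,\qquad D_k:=\mathcal E_k-\mathcal E_{k+1},$$

$$\Delta_k:=\|v^{k+1}-v^k\|+\|y^{k+1}-y^k\|.$$

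### 4.2 Descent, Partial Boundedness and Residuals

The first lemma is the computation of [7, Lemmas 4.5–4.7], adapted to skipped updates.

**Lemma 4.1** *(Sufficient decrease). For $k\ge1$,*

$$D_k\ge\tfrac{\sigma_{k+1}}4\|u^{k+1}-u^k\|^2+\nu\Delta_k^2 .$$

*Proof* Compare $u^{k+1}$ with $u^k$ in (3.1) and add (4.1). This shows that the $u$-step lowers $\mathcal L_\rho$ by at least the first term, which settles skipped iterations.

Now consider an update, and write $d=d^k$ and $d^+=d^{k+1}$. The function $\mathcal L_\rho(u^{k+1},\cdot,y^k)-h$ is convex, with gradient $-\nabla h(v^k)-\theta d^+$ at $v^{k+1}$. By this and the descent lemma for $h$, the $v$-step lowers $\mathcal L_\rho$ by at least $(\theta-L_h/2)\|d^+\|^2$. The $y$-step raises it by $\|y^{k+1}-y^k\|^2/\rho$. By (4.3),

$$\lambda\|y^{k+1}-y^k\|^2\le2\theta^2\|d^+\|^2+2(\theta+L_h)^2\|d\|^2.\tag{4.5}$$

Hence the update lowers $\mathcal E$ by at least

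$$\Big(\frac{\theta-L_h}2-\frac{2\theta^2}{\rho\lambda}\Big)\|d^+\|^2+\Big(\frac\theta2-\frac{2(\theta+L_h)^2}{\rho\lambda}\Big)\|d\|^2 .$$

Both coefficients equal $L_h(\eta^2-4\eta-1)/(8\eta)>0$. By (4.5), this quantity is at least $\nu\Delta_k^2$. □

**Lemma 4.2** *(Partial boundedness). We have $\mathcal E_k\ge\Phi_*$ for $k\ge1$. The sequences $\{v^k\}$, $\{y^k\}$, $\{F(u^k)\}$ and $\{\hat y^k\}$ are bounded.*

*Proof* Let $z=G^T(GG^T)^{-1}(F(u^k)-Gv^k)$. Then $(u^k,v^k+z)$ is feasible and $\|F(u^k)-Gv^k\|^2\ge\lambda\|z\|^2$. Also $\langle y^k,F(u^k)-Gv^k\rangle=\langle G^Ty^k,z\rangle$. The descent lemma and (4.4) give

$$\mathcal E_k\ge\Phi(u^k,v^k+z)+(2\eta-\tfrac12)L_h\|z\|^2-(\theta+L_h)\|z\|\|d^k\|+\tfrac\theta2\|d^k\|^2 .$$

The quadratic form in $(\|z\|,\|d^k\|)$ is positive definite, since $(\eta+1)^2<(8\eta-2)(\eta-1)$. Thus $\mathcal E_k\ge\Phi_*$.

As $\mathcal E_k\le\mathcal E_1$, both $z$ and $d^k$ are bounded, and so is $v^k+z$ by Assumption A. This bounds $v^k$ and $F(u^k)$. Then (4.3) bounds $y^k$, and hence $\hat y^k$. □

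Consequently $\mathcal E_k$ decreases to a finite limit $c^*$, and both $\Delta_k$ and $\|u^{k+1}-u^k\|$ tend to zero. We write $e_k:=\mathcal E_k-c^*\ge0$.

**Lemma 4.3** *(Residual bounds). For $k\ge1$:*

*(i) $r(\hat\omega^k)\le2r_k$;*

*(ii) $s_k\le C\Delta_k$ at updates, and $s_k\le C(\Delta_k+W_k)$ at all iterations;*

*(iii) $\mathcal E_{k+1}-Cs_k^2\le\mathcal L(\hat\omega^k)\le\mathcal E_k+Cs_k^2$.*

*Proof* (i) We have $\nabla\varphi_k(u^{k+1})=\nabla g(u^{k+1})+\nabla F(u^{k+1})^T\hat y^k$. By (3.1),

$$\nabla\varphi_k(u^{k+1})-\nabla\varphi_k(u^k)-\sigma_{k+1}(u^{k+1}-u^k)\in\partial_u\mathcal L(\hat\omega^k).$$

Now use (4.2).

(ii) At an update, (3.2) and (3.3) express both vectors in $s_k$ linearly through the increments of $v$ and $y$. At a skip, $s_k<\kappa(s_k+W_k)$, so $s_k\le\kappa W_k/(1-\kappa)$.

(iii) By the proof of Lemma 4.1, the number $\mathcal L_\rho(u^{k+1},v^k,y^k)+\frac\theta2\|d^k\|^2$ lies in $[\mathcal E_{k+1},\mathcal E_k]$. It equals

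$$\mathcal L(\hat\omega^k)-\tfrac\rho2\|F(u^{k+1})-Gv^k\|^2+\tfrac\theta2\|d^k\|^2 .$$

Finally, $\|d^k\|\le Cs_k$ by (4.4) and $\|\hat y^k-y^k\|\le\rho s_k$. □

Let $\alpha_k:=1/\sigma_{k+1}$ and $T_N:=\sum_{k=0}^N\alpha_k$.

**Lemma 4.4** *(Vanishing residuals). We have $T_N\to\infty$ and*

$$\frac1{T_N}\sum_{k=0}^N\alpha_kt_kr_k\to0.\tag{4.6}$$

*Moreover, $\tau_k\to0$, $s_k\to0$ and $\mathcal L(\hat\omega^k)\to c^*$. If $(v^k,y^k)\to(v^*,y^*)$ along a subsequence on which $t_kr_k\to0$, then $(v^*,y^*,c^*)$ is a generalized critical triple.*

*Proof* By Lemma 4.1, $\sum\alpha_kr_k^2<\infty$. Let $P_N:=\sum_{k\le N}\alpha_kr_k$ be the length of the $u$-path. For $N>J$, the Cauchy–Schwarz inequality gives

$$P_N\le P_J+\Big(T_N\sum_{k>J}\alpha_kr_k^2\Big)^{1/2}.$$

If $T_N$ were bounded, then $\{u^k\}$ would be bounded. So would $\{\sigma_k\}$, by Assumption B, and this contradicts $\sum\alpha_k<\infty$. Hence $T_N\to\infty$. Taking $J$ large then shows that $P_N=o(\sqrt{T_N})$. The sum in (4.6) is at most $(1+\|u^0\|+P_N)P_N=o(T_N)$.

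In particular, $\liminf W_k=0$. Since $\tau_k$ is nonincreasing and $\tau_k\le C(\Delta_k+W_k)$, we get $\tau_k\to0$. Then $s_k\le\max\{C\Delta_k,\tau_k\}\to0$. The remaining claims follow from Lemma 4.3 and $\hat y^k-y^k\to0$. □

### 4.3 A Partial KL Inequality and Convergence Guarantees

The usual KL inequality is local. The following one is uniform over all $u\in\mathbb R^n$.

**Proposition 4.1** *(KL inequality with an unbounded block). Let the data be semialgebraic, let $B\subset\mathbb R^m\times\mathbb R^q$ be a ball, and let $c\in\mathbb R$. There are $\beta\in[\frac12,1)$ and $\varepsilon_0>0$ such that*

$$(\mathcal L(\omega)-c)^\beta\le s(\omega)+W(t(\omega),r(\omega))$$

*whenever $(v,y)\in B$ and $0<\mathcal L(\omega)-c<\varepsilon_0$.*

*Proof* Let $\psi(\varepsilon)\in[0,\infty]$ be the infimum of $s+W(t,r)$ over all $\omega$ with $(v,y)\in B$ and $\mathcal L(\omega)=c+\varepsilon$. This function is semialgebraic. By (T2), either the claim holds, or $\psi(\varepsilon)<K\varepsilon$ for some $K$ and all small $\varepsilon$.

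In the second case, (T1) provides a semialgebraic curve $\omega(\varepsilon)$ with $(v,y)\in B$ and

$$\mathcal L(\omega(\varepsilon))=c+\varepsilon,\qquad s+W(t,r)<K\varepsilon .$$

Differentiating by (T3), we obtain for small $\varepsilon$

$$1\le r\|u'\|+s\|(v',y')\|.$$

The last term is at most $K\varepsilon\|(v',y')\|$. It tends to zero by (T2), since $(v,y)$ is bounded. The bound on $W$ gives

$$tr\le\varepsilon\max\{K/t,\ K^2\varepsilon\}.$$

If $u(\varepsilon)$ is bounded, then $r\|u'\|=O(\varepsilon\|u'\|)\to0$. Otherwise $t\to\infty$, and $\|u'\|=O(t/\varepsilon)$ by (T2). Then $r\|u'\|=O(\max\{1/t,\varepsilon\})\to0$. Both cases are contradictory. □

**Theorem 4.1** *(Global convergence without bounded iterates). Let $f,g,h,F$ be semialgebraic, suppose that Assumptions A and B hold, and let $\kappa\in(0,1)$. Then, from every starting point:*

*(i) $\sum_k\big(\|v^{k+1}-v^k\|+\|y^{k+1}-y^k\|\big)<\infty$, and there is a generalized critical triple $(v^*,y^*,c^*)$ with*

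$$v^k\to v^*,\qquad y^k\to y^*,\qquad F(u^k)\to Gv^*,\qquad\Phi(u^k,v^k)\to c^*.$$

*(ii) Either $\|u^k\|\to\infty$, or $\{u^k\}$ has finite length and its limit $u^*$ satisfies $0\in\partial\mathcal L(u^*,v^*,y^*)$.*

*(iii) For some $\delta>0$, we have $\|v^{k+1}-v^*\|+\|y^{k+1}-y^*\|\le C\tau_k^\delta\to0$.*

*Proof* Apply Proposition 4.1 with $c=c^*$ and a ball containing all $(v^k,\hat y^k)$. By Lemmas 4.3 and 4.4, for all large $k$,

$$e_{k+1}^\beta\le\max\{\mathcal L(\hat\omega^k)-c^*,0\}^\beta+Cs_k^{2\beta}\le C(s_k+W_k).$$

Since $s_k+W_k>0$, the outer inequality holds for all $k\ge0$ after enlarging $C$. Now $\tau_k=s_j+W_j$ for some $j\le k$, and $e_{k+1}\le e_{j+1}$. Therefore

$$e_{k+1}^\beta\le C\tau_k .\tag{4.7}$$

For $k\ge1$ put $\ell_k:=\Delta_k+\|u^{k+1}-u^k\|/t_k^2$. We claim that

$$\ell_k\tau_k\le CD_k.\tag{4.8}$$

At a skip, $\Delta_k=0$. At an update, the test and Lemma 4.3(ii) give $\tau_k\le s_k/\kappa\le C\Delta_k$. In both cases $\Delta_k\tau_k\le C\Delta_k^2\le CD_k$. Next, $\tau_k\le s_k+W_k\le C(\Delta_k+t_k^2r_k)$. Hence

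$$\frac{\|u^{k+1}-u^k\|}{t_k^2}\,\tau_k\le C\big(\|u^{k+1}-u^k\|\Delta_k+\sigma_{k+1}\|u^{k+1}-u^k\|^2\big)\le CD_k,$$

by Lemma 4.1 and $\sigma_{k+1}\ge\sigma_0$. This proves (4.8).

Lemma 4.1 also gives $\ell_k\le C\sqrt{D_k}$. By (4.7) and $\beta\ge\frac12$,

$$e_k^\beta\le e_{k+1}^\beta+D_k^\beta\le C\big(\tau_k+\sqrt{D_k}\big).$$

Thus $\ell_ke_k^\beta\le C(e_k-e_{k+1})$. By concavity of $x\mapsto x^{1-\beta}$,

$$\ell_k\le C\big(e_k^{1-\beta}-e_{k+1}^{1-\beta}\big).$$

This also holds when $e_k=0$, because then $D_k=\ell_k=0$. Summing, we obtain

$$\sum_{j\ge k}\ell_j\le Ce_k^{1-\beta}.\tag{4.9}$$

So $(v^k,y^k)$ has finite length and a limit $(v^*,y^*)$. The rest of (i) follows from Lemma 4.4. Part (iii) follows from (4.7) and (4.9), with $\delta=(1-\beta)/\beta$.

For (ii), note that $t_k/t_{k-1}\to1$, so $|1/t_k-1/t_{k-1}|\le C\ell_k$. Hence $t_k$ has a limit in $[1,\infty]$. If the limit is finite, then (4.9) shows that $\{u^k\}$ has finite length and a limit $u^*$. In that case $\{\sigma_k\}$ is bounded and $r_k\to0$.

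Comparing $u^{k+1}$ with $u^*$ in (3.1) gives $\limsup f(u^k)\le f(u^*)$. Thus $f(u^k)\to f(u^*)$, and this value is finite by (i). Lemma 4.3(i) and the closedness of $\partial f$ along such sequences give $0\in\partial\mathcal L(u^*,v^*,y^*)$. □

## 5 Generating the Proximal Parameter by Backtracking

We use the procedure of [7] with a stronger acceptance rule. Fix $\sigma_0>0$ and $\mu>1$. At iteration $k$, choose a trial value in $[\sigma_0,\sigma_k]$ and solve (3.1). Multiply the trial value by $\mu$ and repeat until (4.1) and (4.2) hold. Let

$$R_k:=1+\|u^0\|+\sum_{j<k}\|u^{j+1}-u^j\|.$$

**Lemma 5.1** *(Termination and growth). Under Assumption A, the procedure terminates at every iteration, and Assumption B holds. If the data are semialgebraic, then $\sigma_{k+1}\le CR_k^N$ for some $N$.*

*Proof* Every trial point $u$ satisfies

$$\tfrac{\sigma_0}2\|u-u^k\|^2\le f(u^k)-\inf f+\|\nabla\varphi_k(u^k)\|\,\|u-u^k\|.$$

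So it lies in a ball about $u^k$ that does not depend on the trial value. Let $\Lambda_k$ be the Lipschitz constant of $\nabla\varphi_k$ on this ball. Both tests hold once the trial value reaches $2\Lambda_k$. The procedure therefore terminates with $\sigma_{k+1}\le\max\{\sigma_k,2\mu\Lambda_k\}$.

Lemmas 4.1 and 4.2 use only (4.1) from Assumption B. They show that $(v^k,y^k)$ is bounded and that $f(u^k)\le C-g(u^k)$. If $\{u^k\}$ is bounded, all the balls thus lie in one bounded set, and $\{\Lambda_k\}$ is bounded.

For semialgebraic data, consider the suprema of $|g|$ and $\|\nabla\varphi_k\|$, and the Lipschitz constant of $\nabla\varphi_k$, over $\|u\|\le R$ and $(v^k,y^k)$ in a fixed ball. These are finite, nondecreasing semialgebraic functions of $R$, so they grow at most polynomially. Hence $\Lambda_k\le CR_k^N$. The last claim follows because $R_k$ is nondecreasing. □

## 6 Implications for DAM and the Proximal Gradient Method Under Generic Data

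For $p\in\mathbb R^m$, let $(\mathrm M_p)$ be problem (M) with $h$ replaced by $h_p:=h-\langle p,\cdot\rangle$. In Examples 2.1 and 2.2 this amounts to changing the target $\bar v$. Write $\mathcal L_p$ and $s_p$ for the corresponding functions, and $K(p)$ for the set of generalized critical triples. In this section the data are definable. The graph of $K$ is then definable as well.

### 6.1 Finiteness and an Error Bound

**Lemma 6.1** *(Envelope formula). Let $p(a)$ be definable and $C^1$ on a nonempty open set $U\subset\mathbb R^d$. Let $\omega(a,\varepsilon)$ be a definable family, given for $a\in U$ and small $\varepsilon>0$, with $r(\omega)<\infty$. Assume that $(v,y)$ converges as $\varepsilon\downarrow0$, for each $a$. After shrinking $U$ and definably reparametrizing $\varepsilon$, we have for generic $a$*

$$\nabla_a\big[\mathcal L_{p(a)}(\omega(a,\varepsilon))\big]=-\nabla p(a)^Tv(a,\varepsilon)+O(s_p+tr)\qquad(\varepsilon\downarrow0).$$

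*Proof* Shrink $U$ so that $u(a,\varepsilon)$ either converges for all $a$ or tends to infinity for all $a$. In the second case $\|u\|$ is eventually continuous and strictly monotone in $\varepsilon$. We may then reparametrize so that $\|u(a,\varepsilon)\|=1/\varepsilon$.

Apply (T4) to $u$ in the first case and to $\varepsilon u$ in the second. For generic $a$ it gives $\partial_au=O(t)$, and likewise $\partial_a(v,y)=O(1)$. Now apply (T3) along the coordinate lines in $a$. It fails only on a definable set of pairs $(a,\varepsilon)$ with empty interior, whose generic fiber is finite. □

**Proposition 6.1** *(Sard theorem for outputs).*

*(i) For every $p$, only finitely many values $c^*$ occur in $K(p)$.*

*(ii) For generic $p$, distinct triples in $K(p)$ have distinct values. In particular, $K(p)$ is finite.*

*Proof* Let $a\mapsto(p,v^*,y^*,c^*)(a)$ be a definable $C^1$ curve in the graph of $K$. By (T1), choose $\omega(a,\varepsilon)$ meeting the conditions of Definition 2.1 to accuracy $\varepsilon$. Lemma 6.1 and (T4), applied on any subinterval, give

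$$(c^*)'=-\langle p',v^*\rangle\tag{6.1}$$

at some point of that subinterval. By continuity, (6.1) holds everywhere.

If (i) failed, the values would contain an interval. By (T1) there would be a curve as above with $p$ constant and $c^*(a)=a$, contradicting (6.1).

By (6.1), every definable $C^1$ selection of $K$ on an open set satisfies

$$\nabla c^*(p)=-v^*(p).\tag{6.2}$$

If (ii) failed, there would be two distinct such selections with the same $c^*$ on some open set. By (6.2) they have the same $v^*$. They also have the same $y^*$, since $G^Ty^*=\nabla h_p(v^*)$. This is a contradiction. □

**Remark 6.1** (Tensor approximation). In Example 2.1, Theorem 4.1 shows that the tensors $F(u^k)$ converge for every target and every starting point. Suppose also that $v^0=F(u^0)$ and $y^0=\nabla h(v^0)$. Then (4.3) holds with $d^0=0$, so $\Phi_*\le c^*\le\Phi(u^0,v^0)$. If $\Phi(u^0,v^0)$ is close enough to $\Phi_*$, Proposition 6.1(i) forces $c^*=\Phi_*$. The limit is then a best approximation of border rank at most $R$, even when no best approximation of rank at most $R$ exists. The analogous threshold for loss values along gradient flows appears in [20].

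**Proposition 6.2** *(Generic Lipschitz error bound). Let the data be semialgebraic. For generic $p$ and each $(v^*,y^*,c^*)\in K(p)$,*

$$\|v-v^*\|+\|y-y^*\|\le C(s_p+tr),\qquad|\mathcal L_p(\omega)-c^*|\le C(s_p^2+tr)\tag{6.3}$$

*for all $\omega$ with $(v,y,\mathcal L_p(\omega))$ near $(v^*,y^*,c^*)$. There is no further restriction on $u$.*

*Proof* Write $e=\mathcal L_p(\omega)-c^*$ and $z=(v-v^*,y-y^*)$. We first show that, for every $p$ and for $(z,e)$ near zero,

$$|e|\le C(s_p\|z\|+tr).\tag{6.4}$$

Otherwise there is a semialgebraic curve with $(z,e)\to0$ and $s_p\|z\|+tr<\varepsilon|e|$. On this curve, (T2) and (T3) give the contradiction

$$|e|=O(\varepsilon|e'|)=O\big(s_p\,\varepsilon\|z'\|+r\,\varepsilon\|u'\|\big)=O(s_p\|z\|+tr).$$

Next, consider the semialgebraic set of those $p$ for which the bound on $\|v-v^*\|$ fails at some triple. Suppose that it has interior. By (T1), on an open set there are a $C^1$ semialgebraic selection $(v^*,y^*,c^*)(p)$ of $K$ and a semialgebraic family $\omega(p,\varepsilon)$ such that

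$$(z,e)\to0,\qquad v\ne v^*,\qquad s_p+tr=o(\|v-v^*\|)\qquad(\varepsilon\downarrow0).\tag{6.5}$$

Lemma 6.1 with $a=p$, together with (6.2), gives for generic $p$ in a smaller open set

$$\nabla_pe=-(v-v^*)+O(s_p+tr).$$

The exponents in (T2) are rational, and countably many semialgebraic sets with empty interior cannot cover an open set. So after shrinking again, either $e$ vanishes for small $\varepsilon$, or $\varepsilon^{-b}e$ has a finite nonzero limit for one fixed $b$.

For generic $p$, we get $\nabla_pe=0$ in the first case, and $\nabla_pe=O(\varepsilon^b)$ in the second by (T4). Either way $\nabla_pe=O(|e|)$, which is $O(s_p+tr)$ by (6.4). Hence $v-v^*=O(s_p+tr)$, contradicting (6.5).

Finally, $\sqrt\lambda\,\|y-y^*\|\le L_h\|v-v^*\|+s_p$. This completes the first inequality in (6.3). The second follows from (6.4), since $s_p\|z\|\le s_p^2+\|z\|^2$ and $\|z\|^2\le C\min\{1,(s_p+tr)^2\}\le C(s_p^2+tr)$. □

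### 6.2 Convergence Without the Test

**Theorem 6.1** *(Generic convergence). For generic $p$ the following holds. Consider any run of Algorithm 1 on $(\mathrm M_p)$ under Assumptions A and B, with $\kappa=0$ allowed. There is $(v^*,y^*,c^*)\in K(p)$ such that the errors $\epsilon_k:=\|v^k-v^*\|+\|y^k-y^*\|$ have these properties.*

*(i) $\epsilon_k\to0$ along every subsequence on which $t_kr_k\to0$, in particular along the indices at which $\tau_k$ decreases. Moreover,*

$$\frac1{T_N}\sum_{k=0}^N\alpha_k\epsilon_k\to0 .$$

*(ii) If the data are semialgebraic, then $\epsilon_k\le C(s_k+t_kr_k)$. If $\{u^k\}$ is also bounded, then $\sum_k\epsilon_k<\infty$.*

*(iii) If the data are semialgebraic and $\sigma_k$ is generated as in Sect. 5, then $e_k=O(k^{-\gamma})$ for some $\gamma>0$. If also $\kappa>0$, then $\epsilon_k=O(k^{-\gamma'})$ for some $\gamma'>0$.*

*Proof* (i) By Lemmas 4.2 and 4.4, $K(p)$ contains a triple with value $c^*=\lim\mathcal E_k$. It is unique by Proposition 6.1(ii), so Lemma 4.4 gives the first claim. Since $\epsilon_k$ is bounded, for each $\varepsilon>0$ there is $C_\varepsilon$ with $\epsilon_k\le\varepsilon+C_\varepsilon t_kr_k$ for large $k$. Now use (4.6).

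(ii) For large $k$, either (6.3) applies at $\hat\omega^k$, or $t_kr_k$ exceeds a fixed positive number, by (i). Since $\epsilon_k$ and $e_k$ are bounded, Lemma 4.3 gives in both cases

$$\epsilon_k\le C(s_k+t_kr_k),\qquad e_{k+1}\le C(s_k^2+t_kr_k).\tag{6.6}$$

Enlarging $C$ covers all $k$.

If $\{u^k\}$ is bounded, then $s_k+t_kr_k\le C(\Delta_k+\|u^{k+1}-u^k\|)$. This is summable by Theorem 4.1 when $\kappa>0$. When $\kappa=0$ we use [7, Theorem 4.2]. It gives finite length of bounded DAM runs for semialgebraic data, our $\rho$ and $\theta$, and bounded proximal parameters satisfying a descent condition implied by (4.1).

(iii) We may assume $e_k>0$ for all $k$. Since $s_k^2\le C(\Delta_k^2+t_kr_k)$, (6.6) gives $e_k\le C(D_k+t_kr_k)$. So, for each $k\ge1$,

$$D_k\ge\nu e_k\qquad\text{or}\qquad r_k\ge\nu e_k/R_{k+1}.\tag{6.7}$$

The ratio $R_{k+1}/R_k$ is bounded, and $D_k\ge r_k(R_{k+1}-R_k)/4$. Both alternatives thus imply $D_k\ge\nu e_k\log(R_{k+1}/R_k)$. Hence $e_{k+1}\le e_k(R_k/R_{k+1})^\nu$, and so $R_k\le Ce_k^{-1/\nu}$.

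We also have $D_k\ge r_k^2/(4\sigma_{k+1})$. Combining this with (6.7), Lemma 5.1 and the bound on $R_k$ gives $e_k-e_{k+1}\ge\nu e_k^M$ for some $M>1$. Therefore $e_k=O(k^{-1/(M-1)})$. The last claim follows from (4.9). □

**Corollary 6.1** *(Proximal gradient method). Let $G=I$, and let $p$ be generic, with $(\mathrm M_p)$ satisfying Assumption A. Iterate (3.1) under Assumption B, with $\varphi_k$ replaced by $g+h_p\circ F$. Set $v^k:=F(u^{k+1})$, $y^k:=\nabla h_p(v^k)$, $s_k:=0$ and $\mathcal E_k:=(f+g+h_p\circ F)(u^k)$. Then the conclusions of Theorem 6.1 for $\kappa=0$ hold.*

*Proof* Put $\hat\omega^k=(u^{k+1},v^k,y^k)$. We have $D_k\ge\frac14\sigma_{k+1}\|u^{k+1}-u^k\|^2$, $r(\hat\omega^k)\le2r_k$ and $\mathcal L_p(\hat\omega^k)=\mathcal E_{k+1}$. Assumption A bounds $(v^k,y^k)$. The proofs of Lemmas 4.4 and 5.1 and of Theorem 6.1 now apply with the terms $\Delta_k$ omitted. Finite length of bounded runs is given by [7, Theorem 6.1]. □

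### 6.3 Failure of Whole-Sequence Convergence

The test cannot be dropped from Theorem 4.1, and the mean cannot be dropped from Theorem 6.1(i).

**Theorem 6.2** *(Oscillation). There are semialgebraic data, with $n=3$, $m=q=1$ and $f=0$, with the following property. For every $p\in(-1,1)$, problem $(\mathrm M_p)$ satisfies Assumption A, and DAM has a run satisfying Assumption B with*

$$\liminf_k v^k\le\tfrac14<\tfrac34\le\limsup_k v^k .$$

*The same holds for the gradient method of Corollary 6.1.*

The proof is given in Appendix B.

## 7 Concluding Remarks

One scalar test makes the outputs and multipliers of DAM converge on semialgebraic problems whose primal iterates may diverge. Without the test, generic data still give convergence in mean and along a computable subsequence.

Some questions remain. Theorem 4.1 relies on the power asymptotics (T2), and we have not proved it for structures containing the exponential function. We have a polynomial rate in $k$ only for generic data. Finally, the proximal parameters in Theorem 6.2 are admissible but chosen adversarially. We do not know whether DAM can oscillate when they are required to be nondecreasing.

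## Appendix A: Facts from Definable Geometry

For (T1) and (T2), see [13].

**(T1)** Sets given by first-order formulas in definable data are definable; this includes the graph of $\partial f$. A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ near generic points. Definable functions of one variable are piecewise $C^1$ and piecewise monotone. A definable subset of $U\times\mathbb R$ with empty interior has finite fibers over generic points of $U$.

**(T2)** A semialgebraic function $x(\varepsilon)$ either vanishes for small $\varepsilon>0$, or satisfies $x\sim x_0\varepsilon^b$ and $\varepsilon x'/x\to b$ as $\varepsilon\downarrow0$, with $x_0\neq0$ and $b\in\mathbb Q$. Hence every semialgebraic curve satisfies $\varepsilon\|x'\|=O(\|x\|)$. If it is bounded, then $\varepsilon x'\to0$. If it tends to zero, then $\|x\|=O(\varepsilon\|x'\|)$.

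**(T3)** Along a definable curve $\omega(\cdot)$ with $r(\omega)<\infty$, at all but finitely many points,

$$|(\mathcal L\circ\omega)'|\le r(\omega)\|u'\|+s(\omega)\|(v',y')\|.$$

This follows from the projection formula of [2]. By that formula, $\operatorname{dom}f$ has a finite partition into definable $C^1$ manifolds on which $f$ is $C^1$. Each $\zeta\in\partial f(u)$ projects onto the gradient of $f$ along the manifold containing $u$. Outside finitely many points, the curve $u(\cdot)$ is $C^1$ and stays locally in one manifold. There $(f\circ u)'=\langle\zeta,u'\rangle$ for every $\zeta\in\partial f(u)$, and the other terms of $\mathcal L$ are $C^1$.

**(T4)** Let $x(a,\varepsilon)$ be definable, with a finite limit $x_0(a)$ as $\varepsilon\downarrow0$ for each $a$ in an open set. Then $\partial_ax(a,\varepsilon)\to\partial_ax_0(a)$ for generic $a$.

To prove this standard fact, reduce by (T1) to scalar $x$ and $x_0=0$. Suppose that some $\partial_{a_i}x$ has a nonzero, possibly infinite, limit on a set with interior. By (T1), after a sign change, there is a box $U'\times(0,\varepsilon_0)$ on which $x$ is $C^1$ and $\partial_{a_i}x\ge\nu>0$. Integrating along a segment in $U'$ and letting $\varepsilon\downarrow0$ contradicts $x_0=0$.

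## Appendix B: Proof of Theorem 6.2

**The data.** Take $f=0$, $h=0$ and $G=L_h=\sigma_0=1$, and write $u=(a,x,z)$. Let $V$ be the even function with $V(0)=0$ and $V'(w)=\max\{0,\min\{w,6-w\}\}$ for $w\ge0$. Let

$$b(w)=16\max\{0,(|w|-1)(2-|w|)\}^2 .$$

Then $b(3/2)=1$ and $|b'|\le8$. Choose a $C^2$ piecewise polynomial $\chi(a,z)\in[0,1]$ that equals $1$ on $\{a\ge1,|z|\le2\}$ and vanishes outside $\{a>\frac12,|z|<3\}$. With $w:=a^6x$, set

$$F(u)=b(w),\qquad g(u)=\chi(a,z)\big(a^{-1}+a^{-5}V(w)+z\,b(w)\big).$$

Both functions are bounded and semialgebraic, with locally Lipschitz gradients. So Assumption A holds for every $p$.

Fix $|p|<1$. Put $\Psi:=g-pF$, $\zeta:=a^5(z-p)$ and $Q:=V'(w)+\zeta b'(w)$. We work where $|w|\le6$, $0<\zeta\le1/16$ and $a>a_0$, with $a_0$ large. All asymptotic estimates are uniform on this region as $a\to\infty$. There,

$$\Psi=a^{-1}+a^{-5}\big(V(w)+\zeta b(w)\big),\qquad\nabla\Psi=\big(-a^{-2}+O(a^{-6}),\ aQ,\ b(w)\big).$$

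Also $\frac12\le Q\le\frac52$ for $w\in[1,2]$.

Call a point of the region

- *low* if $\zeta<\frac1{25}$ and $\frac12<a^4|w|<2$;
- *high* if $\frac1{30}<\zeta<\frac1{20}$ and $\frac12<a^4(6-|w|)<2$.

Both conditions are open. We construct cycles that start and end at such points. Each consists of an arc of the flow $\dot u=-\nabla\Psi(u)$, followed by one long step.

**Step 1: the flow.** By symmetry assume $w>0$. The flow satisfies

$$\dot a=a^{-2}+O(a^{-6}),\qquad\dot w=-a^7Q+O(a^{-3}w),\qquad\dot\zeta=-a^5b(w)+O(a^{-3}\zeta).$$

From a low or high point, $Q\ge\nu a^{-4}w$ as $w$ decreases, so $\dot w=-a^7Q\,(1+o(1))$. Hence $w$ decreases to $a^{-12}$ in time $O(a^{-7}\log a)$. During this time $a$ increases by $o(a^{-8})$.

From a low point, $z$ stays constant. From a high point, $w$ crosses $[1,2]$, so $F$ rises to $1$ and returns to $0$. During the crossing, $\zeta$ drops by $(1+o(1))\,a^{-2}\int_1^2(b/Q)\,dw$, which lies between two positive multiples of $a^{-2}$. In both cases the arc stays in the region.

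**Step 2: the long step.** For $u$ on the final part $a^{-12}\le w\le a^{-6}$ of the arc, let $u^+=u-\nabla\Psi(u)$. Then

$$a^+=a+a^{-2}+O(a^{-6}),\qquad x^+=(1-a^7)x,\qquad z^+=z .$$

Thus $|w^+|=(1+o(1))a^7w$, which ranges continuously from about $a$ to about $a^{-5}$. We can therefore end the arc so that $|w^+|=(a^+)^{-4}$, or so that $|w^+|=6-(a^+)^{-4}$.

The step multiplies $\zeta$ by $1+O(a^{-3})$. With Step 1, this gives $0<\zeta^+<\frac1{20}$. Choose the second ending if $\zeta>\frac1{27}$ when $w=a^{-6}$, and the first otherwise. Then $u^+$ is high or low, respectively.

The function $F$ vanishes near both $u$ and $u^+$. So $u\mapsto u^+$ is the DAM step with $\sigma=1$, whatever $(v,y)$ is. Near these two points, $\varphi_k$ and $\Psi$ differ by the same constant. We have $\|u^+-u\|\sim a^{-2}$, while the left sides of (4.1) and (4.2) are $O(a^{-5})$ and $O(a^{-3})$. Both inequalities thus hold strictly.

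**Step 3: DAM follows the flow.** Start at a low point with $v^0=0$ and $y^0=-p$. Put $\pi^k=y^k+p$ and $\pi^{-1}=0$. By (3.2) and (3.3),

$$\nabla\varphi_k(u^k)=\nabla\Psi(u^k)+(2\pi^k-\pi^{k-1})\nabla F(u^k),$$

$$\pi^{k+1}=\frac\theta{\rho+\theta}\Big(2\pi^k-\pi^{k-1}+\rho\big(F(u^{k+1})-F(u^k)\big)\Big),\qquad\frac\theta{\rho+\theta}<\frac19 .$$

Consider an arc of duration $T$ starting at the current iterate. Perform $\lfloor\sigma T\rfloor$ iterations with a large constant parameter $\sigma$. While the iterates stay in a compact neighborhood of the arc,

$$|\pi^{k+1}|\le\tfrac12\max\{|\pi^k|,|\pi^{k-1}|\}+C/\sigma .$$

Here $C$ depends on the arc and the current state, but not on $\sigma$. After $j$ iterations we thus have $|\pi|\le C(2^{-j/2}+1/\sigma)$.

The $u$-iteration is therefore Euler's scheme with step $1/\sigma$, with perturbations of total size $O(1/\sigma)$. By the discrete Gronwall inequality, it stays within $O(1/\sigma)$ of the arc. Moreover, $F(u^k)-v^k=(\pi^k-\pi^{k-1})/\rho$ tends to zero as $\sigma\to\infty$, at each positive time along the arc. Conditions (4.1) and (4.2) hold for large $\sigma$ by local Lipschitz continuity.

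**Step 4: conclusion.** The requirements in Step 2 are open. By Step 3, DAM can therefore carry out the cycles one after another, with $\sigma$ chosen large enough on each arc. We may also ensure three things:

- each cycle increases $a$ by at least $a^{-2}/2$;
- $v^k<\frac14$ at the end of every arc;
- $v^k>\frac34$ somewhere on every arc that starts at a high point.

Hence $a\to\infty$, and Assumption B holds. If only finitely many cycles started at high points, then $z-p$ would eventually be a positive constant. This would give $\zeta\to\infty$, contradicting $\zeta<\frac1{20}$. This proves the claim for DAM.

The gradient method is Euler's scheme itself, so the same construction applies to it. □
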